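# Hidden Markov Mixture Autoregressive Models: Moment Stability of Every Order and Its Undecidability at Odd Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alizadeh and Rezakhah gave sufficient spectral conditions for the stability of the first two moments of a hidden Markov mixture autoregression with one lag. We give a necessary and sufficient condition for any number $K$ of regimes, any number $p$ of lags and any real order $q>0$. We show that it can be put in closed form if and only if $K=1$, or $p=1$, or $q$ is an even integer. Our main result is that, for an integer $q$, stability is algorithmically decidable if and only if $q$ is even. Undecidability at odd orders holds for fixed $K$ and $p$, even with independent regimes. In particular, no algorithm decides whether a stationary Gaussian mixture autoregression has a finite mean.

## 1 Introduction

A mixture of linear autoregressions can produce bursts, multimodal forecasts and changing volatility. In the mixture autoregressive (MAR) model of Wong and Li [19], the regime is drawn independently at each time. In Markov switching models [7], it follows a hidden chain. In both cases some regimes may be explosive while the process remains stationary, so the existence of moments cannot be read from the separate regimes.

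Alizadeh and Rezakhah [1] studied this question for the hidden Markov mixture autoregressive model HM-MAR($K,p$) with $p=1$. They found the limit of the mean, and they bounded the limiting second moment when $\max_iE[a_{1,Z_t}^2\mid Z_{t-1}=i]<1$. They proposed the extension to $p$ lags as a further problem.

Even orders are well understood. Francq and Zakoïan [6] gave a spectral condition at order two, which is also familiar for jump linear systems [3]. Tai [16] recently proved its necessity for stationary solutions under an excitation hypothesis. For other orders, sufficient conditions are given in [20, 15], and the case $p=1$ is treated in [4].

The quantity behind these results is the growth rate of the $q$-th moment of a random matrix product, known as the $q$-radius. It has a spectral formula for even $q$, and for integer $q$ when the matrices preserve a cone [14, 21]. No general formula is known; see [13] for bounds, including the Markov case. Jungers and Protasov [8] gave approximation methods and NP-hardness results. Morris [12] showed that the $q$-radius can be computed to any accuracy. These works leave open whether an exact test for stability exists at the remaining orders, even at $q=1$.

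In this paper we first extend the stability results of [1] to an equivalence for all $p$ and $q$ (Theorem 3.1). The sufficiency part is standard, and the necessity part needs no excitation hypothesis. We then determine exactly when a closed-form condition exists (Theorem 3.2), and at which integer orders an algorithm exists (Theorem 3.3). To our knowledge the last two theorems are new, and the undecidability is new even for the $q$-radius of unrestricted matrices.

Two devices come from work on worst-case switching. Kozyakin [9] used rotations and singular matrices to show that a stability region is not semialgebraic. Blondel and Tsitsiklis [2] restarted products with a rank-one matrix to prove that boundedness of all products is undecidable. In their reduction a solution of the encoded problem increases growth. We need a solution to decrease an average growth rate that otherwise equals one exactly. We must also carry out the computation in a scalar autoregression whose regimes arrive in arbitrary order.

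Section 2 sets up the model. Section 3 contains the theorems and their proofs. Section 4 gives two examples, and Section 5 discusses what remains open.

## 2 The Hidden Markov Mixture Autoregressive Model

Let $\{Z_t\}$ be an irreducible aperiodic Markov chain on $\{1,\dots,K\}$, with transition matrix $P=(\pi_{ij})$ and invariant law $\mu$. The HM-MAR($K,p$) model is

$$
Y_t=a_{0,Z_t}+\sum_{i=1}^p a_{i,Z_t}Y_{t-i}+\sigma_{Z_t}\varepsilon_t,\qquad t\ge1,
$$

where all $\sigma_h>0$ and the $\varepsilon_t$ are independent standard normal variables. It is a MAR($K,p$) model if every row of $P$ equals the same vector $(\alpha_1,\dots,\alpha_K)$. It is *rational* if all its parameters are rational.

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and let $Sx=(0,x_1,\dots,x_{p-1})'$. Put $a_h=(a_{1,h},\dots,a_{p,h})'$ and $X_t=(Y_t,\dots,Y_{t-p+1})'$. Then

$$
X_t=A_{Z_t}X_{t-1}+\eta_te_1,\qquad A_h=S+e_1a_h',\qquad \eta_t=a_{0,Z_t}+\sigma_{Z_t}\varepsilon_t. \tag{1}
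$$

Fix $q>0$. A *start* is any joint law of $(X_0,Z_1)$ with $E|X_0|^q<\infty$. Later regimes depend on $X_0$ only through $Z_1$, and the noise is independent of $(X_0,\{Z_t\})$.

**Definition 2.1.** The model is *stable of order $q$* if $E|Y_t|^q$ converges to the same finite limit for every start.

Write $\Pi_{t,n}=A_{Z_t}\cdots A_{Z_{t-n+1}}$, with $\Pi_{t,0}=I$. Using the operator norm, define

$$
\lambda_{q,n}=\max_iE\big[\|\Pi_{n+1,n}\|^q\mid Z_1=i\big],\qquad
\lambda_q=\lim_n\lambda_{q,n}^{1/n}=\inf_{n\ge1}\lambda_{q,n}^{1/n}.
$$

The limit exists and equals the infimum because the Markov property makes $\lambda_{q,n}$ submultiplicative in $n$. In particular, $\lambda_q<1$ if and only if $\sum_n\lambda_{q,n}<\infty$.

## 3 Stability Properties of the Model

We first characterize stability, and then ask when the characterization can be turned into a formula or an algorithm.

### 3.1 Moments

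**Theorem 3.1.** *For every HM-MAR($K,p$) model and every $q>0$, the following are equivalent.*

1. *$\lambda_q<1$, that is, $\lambda_{q,n}<1$ for some $n$.*
2. *The model is stable of order $q$.*
3. *Some start makes $\{Y_t\}$ strictly stationary with a finite $q$-th absolute moment.*
4. *$\sup_tE|Y_t|^q<\infty$ for some start.*

*In that case, from every start, $Y_t$ converges in distribution to the stationary law, together with all moments of order at most $q$.*

*Proof.* Assume 1. Iterating (1) gives

$$
X_t=\sum_{j=0}^{t-1}\Pi_{t,j}e_1\eta_{t-j}+\Pi_{t,t}X_0. \tag{2}
$$

The $j$-th summand has $q$-th absolute moment at most $C\lambda_{q,j}$. That of the last term is at most $C\lambda_{q,t-1}E|X_0|^q$. We use the metric $(E|U-V|^q)^{\min(1,1/q)}$. For a two-sided stationary chain, the series $\sum_{j\ge0}\Pi_{t,j}e_1\eta_{t-j}$ converges in this metric and solves (1). This gives 3.

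For any start, $X_t$ differs from the first $n$ summands of (2) by an amount that tends to zero with $n$, uniformly in $t\ge n$. The law of this truncated sum is a mixture of finitely many fixed Gaussian laws. Its weights are the probabilities of the values of $(Z_{t-n+1},\dots,Z_t)$, and these converge to their stationary values. Letting $t\to\infty$ and then $n\to\infty$ proves convergence in distribution and convergence of $E|Y_t|^q$. Hence $|Y_t|^q$ is uniformly integrable. This gives 2 and the final assertion.

Each of 2 and 3 implies 4. Assume 4, so that $\sup_tE|X_t|^q<\infty$. Given $X_0$ and the regimes, $X_t$ is Gaussian. The noise at times $t-(j+1)p+1,\dots,t-jp$ enters $X_t$ through a matrix $\Pi_{t,jp}B_j$, where $B_j$ is triangular with diagonal entries among the $\sigma_h$. There are finitely many possible $B_j$, all invertible. For $t\ge np$, the conditional covariance therefore has trace at least $c\sum_{j<n}\|\Pi_{t,jp}\|^2$, with $c>0$.

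A Gaussian vector $V$ in $\mathbb R^p$ satisfies $E|V|^q\ge c'(\operatorname{tr}\operatorname{Cov}V)^{q/2}$, as one sees from its coordinate of largest variance. Letting $t\to\infty$ and then $n\to\infty$, we obtain for the stationary chain

$$
E\Big(\sum_{j\ge0}\|\Pi_{0,jp}\|^2\Big)^{q/2}<\infty.
$$

By dominated convergence, $E\|\Pi_{0,jp}\|^q\to0$. This expectation is at least $\lambda_{q,jp}\min_i\mu_i$, so 1 holds. ∎

The following formulas are known [20, 6, 14, 21]. Let $\rho$ denote the spectral radius, and let $\phi_i=\operatorname{diag}(a_{i,1},\dots,a_{i,K})$. For integer $q$, let $\mathbf P_q$ be the matrix with $(j,i)$ block $\pi_{ij}A_j^{\otimes q}$.

**Lemma 3.1.** *If $K=1$, then $\lambda_q=\rho(A_1)^q$. If $p=1$, then $\lambda_q=\rho(P|\phi_1|^q)$. If $q$ is an even integer, then $\lambda_q=\rho(\mathbf P_q)$.*

*Proof.* The first claim is Gelfand's formula. If $p=1$, then $\lambda_{q,n}$ is the largest row sum of $(P|\phi_1|^q)^n$.

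The $(j,i)$ block of $\mathbf P_q^n$ is $E[\Pi_{n+1,n}^{\otimes q};Z_{n+1}=j\mid Z_1=i]$. Its entries are at most $\lambda_{q,n}$ in modulus. They include the expected $q$-th powers of the entries of $\Pi_{n+1,n}$. For even $q$, these sum over all blocks to at least a positive constant times $\lambda_{q,n}$. ∎

**Remark 3.1.** For $p=1$, the number $\lambda$ of [1] is $\lambda_{2,1}$. Thus three hypotheses of Theorem 3.2 of [1] can be dropped: $\lambda<1$, the invariant initial law of the chain, and the moment of order $2+\epsilon$. Its hypothesis $\rho(P\phi_1^2)<1$ is by itself necessary and sufficient for stability of order two.

Passing to the limit in the recursions for $E[Y_t;Z_t=j]$ and $E[Y_t^2;Z_t=j]$ replaces the upper bound of [1] by the exact stationary value (compare [17, 6]):

$$
\lim_tEY_t^2=\big(\mu'(\phi_0^2+\sigma^2)+2m_1P\phi_0\phi_1\big)(I-P\phi_1^2)^{-1}\mathbf 1. \tag{3}
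$$

Here $\sigma=\operatorname{diag}(\sigma_h)$ and $m_1=\mu'\phi_0(I-P\phi_1)^{-1}$.

### 3.2 Closed-form conditions

For a word $u=h_1\cdots h_n$ of regimes and weights $z_h>0$, put $A_u=A_{h_n}\cdots A_{h_1}$ and $z_u=z_{h_1}\cdots z_{h_n}$. Sums over words include the empty word. A word is *$\omega$-free* if it does not contain $\omega$ as a consecutive subword.

**Lemma 3.2.** *Let $\omega$ be a nonempty word whose distinct occurrences can never overlap. Suppose that $A_\omega=ve_1'$ and that the vectors $A_uv$ span $\mathbb R^p$. Let $\theta>0$, $z_h=\theta^q\alpha_h$ and $y(u)=e_1'A_uv$. Then the MAR model with probabilities $\alpha_h$ and coefficients $\theta^ia_{i,h}$ is stable of order $q$ if and only if*

$$
\Gamma:=z_\omega\sum_{u\ \omega\text{-free}}z_u|y(u)|^q<1.
$$

*Proof.* The matrices of this model are $\theta DA_hD^{-1}$, where $D=\operatorname{diag}(1,\theta^{-1},\dots,\theta^{1-p})$. By Theorem 3.1, stability is equivalent to $\sum_uz_u\|A_u\|^q<\infty$. This implies that $G:=\sum_uz_u|y(u)|^q$ is finite.

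Conversely, let $G<\infty$. When $u$ has at least $p$ letters, each entry of $A_uv$ equals $y(\tilde u)$, where $\tilde u$ is $u$ with fewer than $p$ final letters removed. Hence $\sum_uz_u|A_uv|^q<\infty$. Restricting to words with a given prefix $u_0$ shows that $v$ may be replaced here by $A_{u_0}v$. These vectors span $\mathbb R^p$, so the model is stable.

Finally, each word factors uniquely as $u_0\omega u_1\cdots\omega u_j$ with $\omega$-free $u_i$, and then $y(u)=\prod_iy(u_i)$. Thus $z_\omega G=\sum_{j\ge1}\Gamma^j$, which is finite exactly when $\Gamma<1$. ∎

**Definition 3.1.** A *closed-form condition* on the parameters is a first-order formula over the real numbers built from real constants, $+$, $\times$, $<$ and $\exp$.

This covers inequalities for spectral radii of finite matrices whose entries involve absolute values, real powers and logarithms. It also covers the solvability of finitely many matrix inequalities. By Wilkie's theorem [18] and [5, Chapter 7], a function of one real variable whose graph is given by such a formula is, for each $k$, of class $C^k$ outside a finite set.

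**Theorem 3.2.** *Fix $K$, $p$ and a real $q>0$. Stability of order $q$ of the HM-MAR($K,p$) model is equivalent to a closed-form condition if and only if $K=1$, or $p=1$, or $q$ is an even integer.*

*Proof.* Lemma 3.1 gives the condition in the three listed cases. Suppose now that $K,p\ge2$ and that a closed-form condition exists. By adding zero coefficients and splitting a regime into identical copies, we may apply it to the MAR model

$$
Y_t=\begin{cases}2r\cos\vartheta\,Y_{t-1}-r^2Y_{t-2}+\varepsilon_t&\text{with probability }\alpha,\\ \varepsilon_t&\text{with probability }1-\alpha,\end{cases} \tag{4}
$$

where $r>0$ and $0<\vartheta<\pi$. Here $A_2=e_2e_1'$ and $e_1'A_1^ne_2=-r^{n+1}\sin n\vartheta/\sin\vartheta$. By Lemma 3.2, the model is stable exactly when

$$
(1-\alpha)r^q\sum_{n\ge1}(\alpha r^q)^n\Big|\frac{\sin n\vartheta}{\sin\vartheta}\Big|^q<1. \tag{5}
$$

Set $r=(2\alpha)^{-1/q}$ and $W(\vartheta)=\sum_{n\ge1}2^{-n}|\sin n\vartheta|^q$. Then (5) reads $W(\vartheta)<2\alpha(1-\alpha)^{-1}\sin^q\vartheta$. Taking the infimum over the stable values of $\alpha$ describes $W$ in closed form as a function of $\cos\vartheta$. With $k=\lceil q\rceil$, it follows that $W$ is $C^k$ near some rational multiple $\vartheta_0$ of $\pi$.

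If $\sin n\vartheta_0\ne0$, then $|\sin(n\vartheta_0+s)|^q$ is a polynomial in $s$ of degree at most $k$, plus $O(|s|^{k+1})$. Otherwise it is $|s|^q+O(|s|^{q+2})$. These estimates hold for all real $s$. They are uniform in $n$, because only finitely many functions of $s$ occur. Putting $s=nt$ and summing gives

$$
W(\vartheta_0+t)=\text{polynomial}+c|t|^q+o(|t|^k),\qquad c=\sum_{n\ge1:\ \sin n\vartheta_0=0}2^{-n}n^q>0.
$$

By Taylor's theorem, $|t|^q$ is therefore a polynomial plus $o(|t|^k)$. Since $q\le k$, the lowest term of that polynomial is asymptotic to $|t|^q$ on both sides of zero. Hence $q$ is an even integer. ∎

### 3.3 Decidability

Until Theorem 3.3, $q$ is a fixed odd positive integer. We use the Davis–Putnam–Robinson–Matiyasevich theorem [10, 11]: there is an integer polynomial $U(\nu,x_1,\dots,x_l)$ such that membership in

$$
\mathcal H=\{\nu\in\mathbb N:\ U(\nu,x)=0\text{ for some }x\in\mathbb N^l\}
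$$

is undecidable. The first lemma makes a solution *decrease* a sum whose value is otherwise known. For a word $w=k_1\cdots k_n$, write $|w|=n$ and $M_w=M_{k_n}\cdots M_{k_1}$.

**Lemma 3.3.** *There are invertible rational $d\times d$ matrices $M_1,\dots,M_J$ and a rational vector $b_0$, with $\|M_wb_0\|_\infty\le1$ for all $w$, that have the following property. From $\nu$ one can compute $\beta\in\mathbb Q^d$ and $\Theta\in\mathbb Q(z)$ such that*

$$
\Delta(z):=\Theta(z)-\sum_wz^{|w|}|\beta'M_wb_0|^q
$$

*has nonnegative Taylor coefficients, and $\Delta\ne0$ if and only if $\nu\in\mathcal H$.*

*Proof.* The letters are the pairs $(i,b)\in\{0,\dots,l\}\times\{0,1\}$. For a word of length $n$, let $x_i$ count the letters with first component $i$, for $1\le i\le l$. Let $y\in\{0,\dots,2^n-1\}$ have the second components as its binary digits.

Consider the vector that lists $y$ and all monomials in $x$ of degree at most $2\deg U$, including $1$. Let $b_0$ be its value for the empty word. Appending $(i,b)$ replaces $y$ by $2y+b$ and, if $i\ge1$, replaces $x_i$ by $x_i+1$. This acts on the vector by an invertible matrix. Dividing all these matrices by a large integer $B$ gives matrices $M_k$ with the required bound. For an explicit $\beta$,

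$$
\beta'M_wb_0=B^{-n}(y-Q),\qquad Q=2U(\nu,x)^2-2.
$$

We have $Q=-2$ at a solution, and $Q\ge0$ otherwise. Since $x_i\le n$, we can compute $n_0$ such that $Q<N:=2^n$ whenever $n\ge n_0$.

Let $F$ be the polynomial with $F(0)=0$ and $F(j)-F(j-1)=j^q$. As $q$ is odd, $F(-2)=1$. For $n\ge n_0$,

$$
\sum_{y=0}^{N-1}|y-Q|^q=F(Q)+F(N-1-Q)-2\cdot\mathbf 1\{Q=-2\}. \tag{6}
$$

Indeed, for $Q\ge0$ we split the sum at $y=Q$, and for $Q=-2$ both sides equal $F(N+1)-1$.

For $n\ge n_0$, define the $n$-th coefficient of $\Theta$ as

$$
B^{-nq}\sum_{i_1,\dots,i_n}\big(F(Q)+F(N-1-Q)\big).
$$

For $n<n_0$, define it as $\sum_{|w|=n}|\beta'M_wb_0|^q$. The displayed summand is a polynomial in $(x,N)$, and the monomials of bounded degree in $(x,N)$ evolve linearly when a letter is appended. So the coefficients eventually satisfy a computable linear recurrence, and $\Theta$ is a computable rational function.

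By (6), the coefficients of $\Delta$ are nonnegative, and they all vanish if there is no solution. Any solution occurs at a length $n\ge n_0$, since a word can be padded with letters having $i=0$. ∎

We now place these matrices inside a MAR model. While the regimes arrive in a prescribed order, the noise-free recursion will reproduce a known sequence plus a small signal. A wrong regime will produce a large value of predictable sign.

Put $m=d+2$ and $p=4m$. For $n\ge1$, the $n$-th *block* consists of the times $(n-1)m+1,\dots,nm$. Given letters $k_1,k_2,\dots\in\{1,\dots,J\}$, define a *carrier* $c_t$ and a *signal* $x_t$, for $t>-p$, as follows.

- We set $c_{1-p}=c_0=1$, $c_t=0$ for $1-p<t<0$, and $x_t=0$ for $t\le0$.
- On the $n$-th block, in chronological order, the carrier is $(k_n+1,1,\dots,1)$ and the signal is $(0,b_n',0)$, where $b_n=M_{k_n}b_{n-1}$.

A *node* is a vector $\xi=(c_t,\dots,c_{t-p+1})'$ that arises for some letters and some $t\ge0$. Every accompanying vector $x=(x_t,\dots,x_{t-p+1})'$ is a *signal of $\xi$*. There are finitely many nodes, and the node at $t=0$ is $v=e_1+e_p$.

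A node determines $t$ modulo $m$. Call it *final* if $m$ divides $t$, and in that case put $\xi^\sharp=S\xi-e_1=(-1,1,\dots)'$. A final node has $J$ possible successors, and any other node has one.

Let $\mathcal T$ be the finite set of all vectors $S^ie_1$, $S^i\xi$ and $S^i\xi^\sharp$ with $0\le i<p$. Let $D_\xi$ be the span of the differences between signals of $\xi$.

**Lemma 3.4.** *The only element of $\mathcal T$ in the subspace $\mathbb R\xi+D_\xi$ is $\xi$.*

*Proof.* Every $\zeta\in\mathcal T$ is nonzero, and its support is an interval unless $\zeta=v$. Its nonzero entries equal $1$, except in one residue class of positions modulo $m$, where they are at least $2$ or equal to $-1$. Suppose $\zeta=\kappa\xi+x$ with $x\in D_\xi$.

First suppose that $\xi$ has a zero entry. Then $t\le p-2$, and $\xi$ determines $t$ and all letters used so far. Thus $D_\xi=\{0\}$. Hence $\zeta$ has a nonzero first entry and at least two nonzero entries, all of one sign. So $\zeta$ is a node. The least positive entry of every node is $1$, and therefore $\zeta=\xi$.

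Now suppose that $\xi$ has no zero entry. Its window contains three complete blocks. It also displays the letter of every block that it meets, except possibly the oldest. As the $M_k$ are invertible, each signal of $\xi$ is a fixed linear function of its restriction to any one complete block. Therefore an element of $D_\xi$ that vanishes on a complete block is zero. Elements of $D_\xi$ also vanish at the endpoints of all blocks.

If $\kappa=0$, then $\zeta=x$ is nonzero inside each of three blocks and zero at their endpoints. This contradicts the form of its support.

If $\kappa\ne0$, then at the junction of two complete blocks $\zeta$ has adjacent entries $\zeta_j=\kappa(k+1)$ and $\zeta_{j+1}=\kappa$. Their ratio is at least $2$. This forces $\kappa=1$ and shows that the exceptional residue class of $\zeta$ consists of the block beginnings of $\xi$. At both endpoints of a complete block, $\zeta$ agrees with $\xi$ and is nonzero. Between them both vectors therefore equal $1$. Thus $x$ vanishes on that block, so $x=0$ and $\zeta=\xi$. ∎

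Put $V=\operatorname{span}(e_{p-1},e_p)$ and $\zeta^*=e_p-e_{p-1}$. Note that $\zeta^*=S^{p-2}\xi^\sharp$ for every final $\xi$, and that no other multiple of $\zeta^*$ lies in $\mathcal T$. A rational vector space is not a finite union of proper subspaces. Using Lemma 3.4, we can therefore choose rational vectors, independently of $\nu$, such that

- $g_\xi\perp\mathbb R\xi+D_\xi$, and $g_\xi'\zeta\ne0$ for $\zeta\in\mathcal T\setminus\{\xi\}$;
- $g_{\mathsf s}\perp V$, and $g_{\mathsf s}'\zeta\ne0$ for $\zeta\in\mathcal T\setminus V$;
- $g_{\mathsf r}\perp\zeta^*$, and $g_{\mathsf r}'\zeta\ne0$ for $\zeta\in\mathcal T\setminus\{\zeta^*\}$.

Scale them so that all these nonzero values have modulus at least $3$. Put $\gamma=g_{\mathsf r}'e_{p-1}\ne0$.

Let $R$ be a large integer. The model has three regimes $\mathsf o,\mathsf s,\mathsf r$ with coefficient vectors

$$
a_{\mathsf o}=0,\qquad a_{\mathsf s}=Rg_{\mathsf s}+e_{p-1},\qquad a_{\mathsf r}=Rg_{\mathsf r}.
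$$

Its other regimes are attached to nodes, and each has a target value. To the node $\xi$ we attach:

- for each successor of $\xi$, a *continuing* regime with target $c_{t+1}+x_{t+1}/R$;
- if $\xi$ is final, a *reading* regime with target $-1+f/R^2$, where $f=\beta'b_n$ and $t=nm$;
- if $\xi=v$, further reading regimes $\mathsf t_0,\dots,\mathsf t_{q+1}$ with the same form of target and $f=j-1$ for $\mathsf t_j$.

For a regime $h$ attached to $\xi$, put $g_h=g_\xi$ and $a_h=Rg_h+\ell_h$. Choose the rational vector $\ell_h$, bounded as $R\to\infty$, so that

$$
a_h'(\xi+x/R)=\text{target of }h\qquad\text{for every signal }x\text{ of }\xi. \tag{7}
$$

To see that this is possible, note that $Rg_\xi'(\xi+x/R)=g_\xi'x$ depends on neither $x$ nor $R$. Each of $x_{t+1}$ and $f$ is a constant or a linear function of the signal on the last complete block, determined by $h$. So the target is an affine function of $x/R$ with bounded coefficients. Any such function is a linear function of $\xi+x/R$ with bounded coefficients, because the coordinate at the latest time divisible by $m$ equals $1$. For $\mathsf t_j$ we take $\ell_h=(-1+(j-1)/R^2)e_1$.

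The total number $K$ of regimes does not depend on $\nu$. Put $\omega=\mathsf o^{p-2}\mathsf s$. Occurrences of $\omega$ cannot overlap, $A_\omega=ve_1'$, and the vectors $S^iv$ span $\mathbb R^p$. Thus Lemma 3.2 applies. For $|\tau|\le2^{-q-1}$, take the weights

$$
z_{\mathsf t_j}=z\Big(1+\tau(-1)^j\binom{q+1}{j}\Big),\qquad z_h=z\ \text{ for all other }h. \tag{8}
$$

For $z>0$ they are positive and sum to $Kz$. The parameter $\tau$ will let us reach the stability boundary with rational parameters.

**Lemma 3.5.** *From $\nu$ one can compute $R$ and $G_1,G_2\in\mathbb Q(z)$, independent of $\tau$, with nonnegative Taylor coefficients and $G_2(0)=1$, such that, as power series in $z$,*

$$
\sum_{u\ \omega\text{-free}}z_u|y(u)|^q=G_1(z)+\Big|\frac{\gamma}{R}\Big|^qz^pG_2(z)\big(\Theta(z^m)-\Delta(z^m)+C_q+2\tau\big). \tag{9}
$$

*Here $C_q=\sum_{j=0}^{q+1}|j-1|^q$.*

*Proof.* Choose a rational $\delta\in(0,1)$ with $\delta\|g_h\|_1\le1$ for all $h\ne\mathsf o$. Say that $X$ is *near* $\zeta$ if $\|X-\zeta\|_\infty\le\delta$. All values $f$ satisfy $|f|\le f_0:=\|\beta\|_1+q$. Put $\ell_{\mathsf s}=e_{p-1}$ and $\ell_{\mathsf r}=0$, and choose $R$ so large that

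$$
\delta R\ge J+2,\qquad \delta R\ge(1+|\gamma|)f_0,\qquad R\ge(J+2)\max_{h\ne\mathsf o}\|\ell_h\|_1.
$$

Suppose $X$ is near $\zeta\in\mathcal T$ and $g_h'\zeta\ne0$. Then $\|X\|_\infty\le J+2$, so $|a_h'X-Rg_h'\zeta|\le2R$. Hence $|a_h'X|\ge R$, and

$$
\operatorname{sgn}(a_h'X)=\operatorname{sgn}(g_h'\zeta),\qquad A_hX/(a_h'X)\text{ is near }e_1. \tag{10}
$$

*Step 1: tracking the sign.* We follow $A_uv$ with a finite automaton. Its ordinary states are the pairs $(\epsilon,\zeta)\in\{\pm1\}\times\mathcal T$, and it starts at $(1,v)$. It also has a special state and an absorbing state. In an ordinary state the following properties are maintained.

- The vector $\epsilon A_uv$ is a positive multiple of a vector near $\zeta$.
- The number of leading zeros of $\zeta$ equals the number of trailing letters $\mathsf o$ of $u$.
- If $\zeta$ is a node, then $u$ consists of continuing regimes in the prescribed order, and $A_uv=\zeta+x/R$ for the corresponding signal $x$.

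On reading a regime $h$, exactly one of five cases occurs.

(a) $h=\mathsf o$. Move to $(\epsilon,S\zeta)$. If $S\zeta=0$, the word ends in $\mathsf o^p$ and the vector is zero, so move to the absorbing state instead.

(b) $h\ne\mathsf o$ and $g_h'\zeta\ne0$. By (10), move to $(\epsilon\operatorname{sgn}(g_h'\zeta),e_1)$.

(c) $\zeta$ is a node and $h$ is attached to it. By (7), move to the corresponding successor if $h$ is continuing, and to $\zeta^\sharp$ if $h$ is reading. The sign remains $1$.

(d) $h=\mathsf s$ and $\zeta\in V$. This happens exactly when the word now ends in $\omega$. Move to the absorbing state.

(e) $h=\mathsf r$ and $\zeta=\zeta^*$. Move to the special state.

A negative entry of $\zeta$ can only come from a reading regime in case (c). So in case (e) the word consists of $m|w|$ continuing regimes that spell some word $w$, then a reading regime, and then $\mathsf o^{p-2}\mathsf r$. Call such a word a *run*. The vector before its last letter is exactly $\zeta^*+fR^{-2}e_{p-1}$. The vector after it is

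$$
X^*=\frac{\gamma f}{R}e_1+\Big(-1+\frac f{R^2}\Big)e_p,
$$

and $-X^*$ is near $e_p$. If the next regime $h$ is neither $\mathsf o$ nor $\mathsf s$, then $g_h'e_p\ne0$. By (10), the automaton may then move to $(-\operatorname{sgn}(g_h'e_p),e_1)$. On $\mathsf o$ or $\mathsf s$, it moves from the special state to the absorbing state.

*Step 2: separating the unknown signs.* Let $\mathcal E$ be the set of $\omega$-free words that are empty or begin with $\mathsf o$ or $\mathsf s$. Call $u$ *exceptional* if it is a run followed by some $\tilde u\in\mathcal E$. Such a word is $\omega$-free, and its decomposition is unique. Since $A_{\mathsf o}e_p=A_{\mathsf s}e_p=0$, we have

$$
y(u)=\frac{\gamma f}{R}\,e_1'A_{\tilde u}e_1.
$$

Put $G_2=\sum_{\tilde u\in\mathcal E}z_{\tilde u}|e_1'A_{\tilde u}e_1|^q$. The exceptional words contribute

$$
\Big|\frac\gamma R\Big|^qz^pG_2\Big(\sum_wz^{m|w|}|\beta'M_wb_0|^q+C_q+\tau\sum_{j=0}^{q+1}(-1)^j\binom{q+1}{j}|j-1|^q\Big).
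$$

The last sum equals $2$. Indeed, it would vanish with $(j-1)^q$ in place of $|j-1|^q$, and only the term $j=0$ differs. Let $G_1$ be the contribution of all other $\omega$-free words. Lemma 3.3 now gives (9).

*Step 3: rationality.* Let $\chi(u)=\epsilon\operatorname{sgn}\zeta_1$ if $u$ leads to an ordinary state $(\epsilon,\zeta)$, and let $\chi(u)=0$ otherwise. In an ordinary state, either $|\zeta_1|\ge1>\delta$, or $u$ ends in $\mathsf o$ and $y(u)=0$. Since $q$ is odd,

$$
G_1=\sum_uz_u\chi(u)y(u)^q.
$$

Let $T_h$ be the zero–one transition matrices of the automaton. Then $\chi(u)y(u)^q$ is a fixed linear functional of the product of the matrices $T_h\otimes A_h^{\otimes q}$ along $u$. Hence $G_1$ is that functional applied to

$$
\Big(I-\sum_hz_hT_h\otimes A_h^{\otimes q}\Big)^{-1},
$$

and is a computable rational function of $z$.

All regimes $\mathsf t_j$ have the same matrix $T_h$, and $A_{\mathsf t_j}^{\otimes q}$ is a polynomial in $j$ of degree at most $q$. By (8), the terms containing $\tau$ cancel. The same argument applies to $G_2$: start the automaton at $(1,e_1)$ and restrict the first letter. Nonnegativity of the coefficients and $G_2(0)=1$ follow from the definitions. ∎

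**Theorem 3.3.** *Let $q$ be a positive integer.*

1. *If $q$ is even, stability of order $q$ of rational HM-MAR models is decidable, in polynomial time for fixed $q$.*
2. *If $q$ is odd, there are $K$ and $p$ such that no algorithm decides stability of order $q$ for rational MAR($K,p$) models, even when all $a_{0,h}=0$ and all $\sigma_h=1$.*

*Proof.* For even $q$ we must test whether $\rho(\mathbf P_q)<1$, and $\mathbf P_q$ has order $Kp^q$. This holds exactly when the linear equation $W-\mathbf P_q'W\mathbf P_q=I$ has a unique solution and that solution is positive definite. Both properties can be checked in polynomial time.

For odd $q$, use the model constructed above. Put

$$
\Psi(z)=|\gamma/R|^qz^{2p-1}G_2(z),\qquad \Phi(z)=z^{p-1}G_1(z)+\Psi(z)\big(\Theta(z^m)+C_q\big).
$$

Since $z_\omega=z^{p-1}$, Lemma 3.5 shows that the quantity in Lemma 3.2 is

$$
\Gamma=\Phi(z)+\Psi(z)\big(2\tau-\Delta(z^m)\big). \tag{11}
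$$

The function $\Phi$ is rational and nonzero, has nonnegative Taylor coefficients, and vanishes at $0$. If its radius of convergence is finite, that radius is a pole by Pringsheim's theorem. In either case $\Phi$ reaches the value $1$ at a point $z^*>0$ inside its disc of convergence. This point is the least positive root of $\Phi=1$, so it is a computable algebraic number. All series in (11) converge for $0<z\le z^*$, by comparison with $\Phi$.

For rational $\theta>0$ with $z=\theta^q/K<z^*$, the number

$$
\tau=\frac{1-\Phi(z)}{2\Psi(z)}
$$

is rational, and it tends to $0$ as $z\uparrow z^*$. We can therefore compute such a $\theta$ with $|\tau|\le2^{-q-1}$.

Take the MAR model with probabilities $\alpha_h=z_h/\theta^q$ given by (8), coefficients $\theta^ia_{i,h}$, zero intercepts and unit variances. It is rational and computable from $\nu$, and $K$ and $p$ do not depend on $\nu$. By (11),

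$$
\Gamma=1-\Psi(z)\Delta(z^m).
$$

By Lemmas 3.2 and 3.3, this model is stable of order $q$ if and only if $\nu\in\mathcal H$. ∎

The theorem also rules out a universally valid computable bound on the limiting moment at odd orders.

**Corollary 3.1.** *Let $q$ be odd, and let $K,p$ be as in Theorem 3.3. No algorithm assigns to every rational MAR($K,p$) model a rational number $B$ such that $\lim_tE|Y_t|^q\le B$ whenever the model is stable of order $q$.*

*Proof.* Take zero intercepts, $X_0=0$ and $Z_1\sim\mu$. Given the regimes, $Y_t$ is centred normal. Its conditional variance is distributed as the $t$-th partial sum of a fixed series of nonnegative terms. So the computable sequence $E|Y_t|^q$ is nondecreasing.

Search in parallel for $n$ with $\lambda_{q,n}<1$ and for $t$ with $E|Y_t|^q>B$. By Theorem 3.1, exactly one search succeeds. This would decide stability. ∎

**Remark 3.2.** The constructed models are otherwise well behaved. The word $\mathsf o^p$ erases the past, so each has a unique stationary law, and $P(\Pi_{n,n}\ne0)$ decays exponentially. Any decrease of $\theta$, with the $\alpha_h$ fixed, makes $\Gamma<1$, so $\lambda_q\le1$. Hölder's inequality then gives $\lambda_{q'}<1$ for every $0<q'<q$. Thus, for $q=1$, all moments of order below one are finite, and it is undecidable whether the stationary law has a mean.

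## 4 Examples

First let $K=2$ and $p=1$, with zero intercepts, unit variances, $\phi_1=\operatorname{diag}(0,2)$ and

$$
P=\begin{pmatrix}0.5&0.5\\0.9&0.1\end{pmatrix}.
$$

Then $\lambda_{2,1}=2$, so Theorem 3.2 of [1] does not apply. However, $\lambda_2=0.4$, and (3) gives $\lim_tEY_t^2=71/21$ from every start.

Next take model (4) with $\alpha=1/2$ and $\vartheta=\pi/3$, and put $s=r^q/2$. The ratio $|\sin n\vartheta/\sin\vartheta|$ is $0$ when $3$ divides $n$, and is $1$ otherwise. So (5) reduces to

$$
s^2+2s^3<1.
$$

For $r=1.3$, the model is stable of order one but not of order two, so second-order conditions miss its finite mean.

For $r=1.4$, it is not stable of order one. Yet $EY_t=0.7\,EY_{t-1}-0.98\,EY_{t-2}$ for $t\ge2$, and so $EY_t\to0$. Convergence of the signed means, which is a question of linear algebra, therefore does not guarantee a stationary solution with a finite mean.

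## 5 Summary and discussion

The condition $\lambda_q<1$ characterizes moment stability of the HM-MAR($K,p$) model at every positive order and from every start. This gives the extension to $p$ lags proposed in [1], and for one lag it replaces the sufficient conditions and the bound of [1] by an equivalence and an exact limit.

A finite spectral test of the kind used in [1] can be necessary and sufficient only for one regime, one lag or an even order. At odd orders no algorithm decides stability, even for the MAR model. For independent regimes $\lambda_q$ can be approximated to any accuracy [12], so the obstruction lies in recognizing the boundary $\lambda_q=1$.

Two questions are not settled here. The values of $K$ and $p$ in Theorem 3.3 are very large, and we do not know whether stability of order one is decidable for $p=2$. At non-integer orders, Theorem 3.2 excludes a closed-form condition but does not exclude an algorithm.
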